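\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[authoryear,round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\hth}{\widehat\theta}

\title{Prior Mass Controls the Risk of the Posterior Mean\\
under Ratio-Generated Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence rates of Bayes procedures are usually derived from a prior
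mass condition together with an entropy or testing condition, unless the
likelihood is tempered. We show that, for the posterior mean in the
Gaussian sequence model with known variance $\sigma^2$, the denominators
of a ratio-generated prior make the second condition unnecessary. Let the
prior be the law of a square-summable sequence $\Theta_i=X_i/(Y_0Y_i)$,
where the $Y$'s are independent standard Cauchy variables and the
numerator $X$, independent of them, has an arbitrary joint law. At every
square-summable $\theta$, and in any dimension, the quadratic risk of the
ordinary posterior mean is at most $\sigma^2(16K+1)$, where $K$ is the
Kullback--Leibler divergence from the sampling distribution to the
marginal distribution of the data. The constant $16$ improves to
$2+o(1)$, which is best possible, when $K\to\infty$ and the ideal risk of
$\theta$ is $o(\sigma^2K)$. The bound holds with constant $19$ for
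centered, conditionally independent normal priors with arbitrarily
dependent local scales and an independent half-Cauchy global scale. With
the global denominator alone, the posterior mean is consistent at every
point of the support of the prior, and we give a risk bound of square-root
type whose order cannot be improved. With no denominator it can diverge at
a point of the support. As an application, fully Bayesian Cauchy/Cauchy
and horseshoe wavelet estimators attain the exact minimax rate over Besov
balls of any smoothness $s>(1/r-1/2)_+$, where $r$ is the integrability
index.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Sparse estimation, wavelet denoising and white-noise regression all lead
to the Gaussian sequence model
\begin{equation}
D_i=\theta_i+\sigma\varepsilon_i,
\qquad
\varepsilon_i\stackrel{\rm iid}{\sim}N(0,1).
\label{eq:model}
\end{equation}
Here $\sigma$ is known, and $i$ runs over $\{1,\ldots,N\}$ or over all
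positive integers, in which case $\theta\in\ell^2$. Many priors for this
model are built from random scales. The horseshoe of \citet{CPS2010}, for
example, can be written as
\begin{equation}
\Theta_i=\frac{X_i}{Y_0Y_i},
\label{eq:intro_prior}
\end{equation}
where the $X_i$ are independent standard normal variables, and the global
denominator $Y_0$ and the local denominators $Y_i$ are independent
standard Cauchy variables.

\citet{KDV2026} studied ratios $X/Y$ with general numerators. They traced
the spike of the prior, its tails and its U-shaped latent coordinate
$\kappa_Y=Y^2/(1+Y^2)$ to the denominator, and they found that a
Cauchy/Cauchy prior performs well in wavelet denoising. Their risk
analysis concerns the limit $\norm{\theta}\to\infty$ in fixed dimension.
We ask what the denominators guarantee about the risk at a given $\theta$
when the numerator is left completely unrestricted.

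The general theory of Bayesian convergence suggests that little can be
said. It requires enough prior mass near the truth, and also tests, or a
sieve of small entropy that carries almost all of the prior
\citep{Schwartz1965,GGV2000}. The second requirement concerns the whole
prior, and it cannot simply be deleted \citep{BSW1999}. Prior mass alone
does suffice for Gaussian priors \citep{vdVvZ2008}, for risks averaged
over the sample size \citep{Barron1998}, and for tempered likelihoods
\citep{Zhang2006,BPY2019}. In model \eqref{eq:model}, the oracle
inequalities of \citet{LeungBarron2006} and \citet{DT2008} for
exponential weights hold at temperatures of at least $4\sigma^2$, whereas
Bayes' rule has temperature $2\sigma^2$. In empirical Bayes theory,
regret is bounded by a divergence between one-dimensional marginals, up
to logarithmic factors \citep{JiangZhang2009,ChenWu2026}. Rates for
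horseshoe-type priors have been obtained through explicit calculations
that use conditional independence of the coordinates; see
\citet{GhoshChakrabarti2017}, \citet{vdPSV2017}, \citet{ACE2025} and
\citet{Wakayama2026}.

Our first result is an exact formula for the risk of the posterior mean
under a ratio prior in finite dimension. It holds for every numerator, and
it expresses the risk through the bias and the posterior mean of one
function of the denominator. For a Cauchy denominator this function is
$2\kappa_Y-1$.

Second, we show that dividing an arbitrary prior by a single independent
Cauchy variable makes the posterior mean consistent at every point of the
support. The conclusion is false without the division. We also determine
the worst-case order of the risk in terms of prior mass, which is of
square-root type.

Third, and this is the main result, local denominators restore the full
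rate. Under \eqref{eq:intro_prior}, with Cauchy denominators and any
numerator,
\begin{equation}
E_\theta\|\hth-\theta\|^2\leq\sigma^2\{16K_\sigma(\theta)+1\},
\label{eq:intro_main}
\end{equation}
where $\hth$ is the posterior mean and $K_\sigma(\theta)$ is the
Kullback--Leibler divergence from the law of the data to their marginal
law. This divergence is bounded by the prior mass near $\theta$. There is
no dimension factor, and the coordinates of $X$ may be dependent in any
way. The general theorem covers other denominators and blocks of
coordinates, and it has the optimal leading constant $2$ for sparse
signals.

Fourth, we apply \eqref{eq:intro_main} to fully Bayesian Cauchy/Cauchy
and horseshoe priors with one scale per wavelet level. A prior mass
calculation gives the minimax rate over Besov balls without logarithmic
loss.

The tools are Stein's lemma \citep{Stein1981}, the change-of-measure
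inequality behind PAC-Bayesian bounds, and integration by parts in a scale
parameter. The last device is related to the stationarity equation of
\citet{MacKay1992} for Gaussian priors, and \citet{DGP2018} used
integration by parts under the pseudo-posterior for Laplace priors. The
new point is that, together, they remove the posterior variance from the
risk. This is the term that tempering is normally introduced to control.

Section~\ref{sec:benchmark} introduces the prior mass benchmark and shows
that a general prior can miss it. Section~\ref{sec:identity} derives the
risk identity. Section~\ref{sec:single} treats a single denominator, and
Section~\ref{sec:main} proves the main theorem.
Section~\ref{sec:examples} gives representative priors, and
Section~\ref{sec:wavelets} contains the wavelet application.
Section~\ref{sec:discussion} discusses the scope of the results. Longer
proofs are in the Appendix.

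\section{The Prior-Mass Benchmark}
\label{sec:benchmark}

Let $P_\theta$ be the law of $D=(D_i)$, let $\Pi$ be a prior on $\R^N$ or
$\ell^2$, and let $M=\int P_t\,\Pi(dt)$ be the marginal law. We write
$E_\theta$ for expectation under $P_\theta$ and $E(\cdot\mid D)$ for
posterior expectation. The posterior mean has coordinates
$\hth_i=E(\Theta_i\mid D)$, which are finite even when the prior has no
moments (Appendix~\ref{app:prelim}). Its \emph{risk} and the
\emph{redundancy} of the prior are
$$
R_\sigma(\theta)=E_\theta\|\hth-\theta\|^2,
\qquad
K_\sigma(\theta)=\KL(P_\theta\,\|\,M).
$$
The redundancy is bounded by prior mass in a standard way
\citep{Barron1998}: for every probability measure $\rho$,
\begin{equation}
K_\sigma(\theta)\leq
\frac{1}{2\sigma^2}\int\norm{t-\theta}^2\rho(dt)+\KL(\rho\,\|\,\Pi).
\label{eq:variational}
\end{equation}
Taking $\rho$ to be $\Pi$ conditioned on a ball gives
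\begin{equation}
K_\sigma(\theta)\leq
\frac{\delta^2}{2\sigma^2}+\log\frac{1}{\Pi(\norm{\Theta-\theta}\leq\delta)},
\qquad\delta>0.
\label{eq:ball}
\end{equation}
In particular, $K_\sigma(\theta)$ is finite, and
$\sigma^2K_\sigma(\theta)\to0$ as $\sigma\to0$ for every $\theta$ in the
support of $\Pi$.

The redundancy is the natural benchmark because it is an average of risks.
The following is the identity of \citet{Verdu2010} for a degenerate true
distribution. Appendix~\ref{app:cesaro} checks that it needs no prior
moments.

\begin{lemma}[Averaged risk]
\label{lem:cesaro}
For every prior on $\R^N$, with $n=\sigma^{-2}$,
$$
2\sigma^2K_\sigma(\theta)=\frac1n\int_0^nR_{\gamma^{-1/2}}(\theta)\,d\gamma.
$$
\end{lemma}

Prior mass therefore controls the risk on average over noise levels. For a
general prior it does not control the risk at a given noise level.

\begin{proposition}[Divergence at a point of the support]
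\label{prop:diverge}
There are a prior on $\ell^2$ whose support contains $0$ and a sequence
$\sigma_k\downarrow0$ along which $\|\hth\|\to\infty$ in
$P_0$-probability.
\end{proposition}

The prior is a mixture of sparse priors on larger and larger sets of
coordinates. At the $k$th noise level, the $k$th component dominates the
posterior and mistakes many extreme noise values for signals. The details
are in Appendix~\ref{app:diverge}.

\section{Ratio-Generated Priors and a Risk Identity}
\label{sec:identity}

The denominators enter our results through one function.

\begin{definition}[Regular denominator]
\label{def:regular}
A positive or symmetric random variable $Y$ is a \emph{regular
denominator} if $|Y|$ has a positive, continuously differentiable density
$q$ on $(0,\infty)$, and the \emph{index function}
$$
g(y)=-1-\frac{|y|\,q'(|y|)}{q(|y|)}
$$
satisfies $E|g(Y)|<\infty$.
\end{definition}

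Partition the coordinates into finite blocks $j=1,2,\ldots$ of sizes
$p_j$. In statements about blocks, $\theta_j$ denotes the subvector in
block $j$. The scalar case is $p_j\equiv1$.

\begin{definition}[Ratio priors]
\label{def:ratio}
A \emph{ratio prior} is the law of $\Theta=X/Y_0$, where $Y_0$ is a
regular denominator independent of $X$. A \emph{global--local ratio prior}
is the law of the vector with blocks
$$
\Theta_j=\frac{X_j}{Y_0Y_j},
$$
where $X,Y_0,Y_1,\ldots$ are independent and all the $Y$'s are regular
denominators. The index function of $Y_j$ is denoted by $g_j$. In infinite
dimension we require $\Theta\in\ell^2$ almost surely.
\end{definition}

Nothing else is assumed about $X$. It need not have a density, moments or
any symmetry, and its blocks may be dependent. Every global--local ratio
prior is a ratio prior.

For a finite set $S$ of blocks, let $P$ be the projection onto the
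coordinates in $S$, let $Q$ be the complementary projection, and put
$$
G_S=g_0(Y_0)-\sum_{j\in S}g_j(Y_j).
$$
For a ratio prior without local denominators we allow only $S=\emptyset$,
so that $Q$ is the identity and $G_S=g_0(Y_0)$.

\begin{theorem}[Risk identity]
\label{thm:identity}
Let $N<\infty$. For the priors of Definition~\ref{def:ratio} and every
$\theta\in\R^N$,
\begin{equation}
E_\theta\|Q(\hth-\theta)\|^2
=\langle Q\theta,\theta-E_\theta\hth\rangle
+\sigma^2E_\theta E(G_S\mid D).
\label{eq:identity}
\end{equation}
Moreover, $\theta-E_\theta\hth=\sigma^2\nabla K_\sigma(\theta)$.
\end{theorem}

Multiplying $Y_0$ by a constant and dividing the $Y_j$, $j\in S$, by the
same constant shrinks $Q\Theta$ and leaves $P\Theta$ unchanged. Integration
by parts along this transformation gives one formula for the posterior
variance of $Q\Theta$. Stein's lemma gives another, and the variance
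cancels when they are compared. The proof is in
Appendix~\ref{app:identity}.

\begin{example}[Beta geometry]
\label{ex:beta}
Suppose that $\kappa_Y=Y_0^2/(1+Y_0^2)$ has the
${\rm Beta}(\beta/2,\alpha/2)$ distribution. Then
$q(y)\propto y^{\beta-1}(1+y^2)^{-(\alpha+\beta)/2}$, so $\alpha$ and
$\beta$ are the origin and tail indices of \citet{KDV2026}, and
$$
g_0(Y_0)=(\alpha+\beta)\kappa_Y-\beta\in(-\beta,\alpha).
$$
With $S=\emptyset$, identity \eqref{eq:identity} is equivalent to the
statement that
$$
\norm{D}^2-\|\hth\|^2-N\sigma^2
+2\sigma^2\{(\alpha+\beta)E(\kappa_Y\mid D)-\beta\}
$$
is an unbiased estimate of $R_\sigma(\theta)$. The latent coordinate
$\kappa_Y$ thus has an exact meaning for every numerator, including those
for which it differs from the effective shrinkage. In particular,
$R_\sigma(0)\leq\alpha\sigma^2$ in every dimension.
\end{example}

\section{Consistency from a Single Denominator}
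\label{sec:single}

To use Theorem~\ref{thm:identity} we need bounds on the bias and on the
posterior mean of $G_S$. One change of measure gives both. It also bounds
the shrinkage applied to the blocks in $S$, which will be needed in
Section~\ref{sec:main}.

\begin{lemma}[Information inequality]
\label{lem:information}
Let $N<\infty$ and $\sigma=1$. In the setting of
Theorem~\ref{thm:identity}, let $\nu$ be the rank of $P$, and put
$$
A=E_\theta\|P(\hth-D)\|^2,\qquad
B=\|Q(E_\theta\hth-\theta)\|,\qquad
\Gamma=E_\theta E(G_S\mid D).
$$
Then, for every $\lambda\geq0$,
\begin{equation}
A+B^2+2\lambda\Gamma\leq\nu+2K_1(\theta)+2\log Ee^{\lambda G_S},
\label{eq:information}
\end{equation}
where the last expectation is under the prior.
\end{lemma}

\begin{proof}
Write $D=\theta+Z$ and $h=\Theta-\theta$, and let $E_\Pi$ denote prior
expectation over $X$ and the denominators, with $Z$ fixed. The likelihood
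ratio is $L=\exp(\ip{h}{Z}-\norm{h}^2/2)$, and
$K_1(\theta)=-E_\theta\log E_\Pi L$. Put $a=Q(E_\theta\hth-\theta)$ and
$$
F=\tfrac12\norm{P(h-Z)}^2-\tfrac12\norm{PZ}^2
+\ip{a}{h-Z}-\tfrac12\norm{a}^2+\lambda G_S.
$$
Expanding the squares gives
$$
e^FL=\exp\left(\ip{Qh-a}{Z}-\tfrac12\norm{Qh-a}^2\right)e^{\lambda G_S},
$$
whose expectation over $Z$ is $e^{\lambda G_S}$. Jensen's inequality,
applied first under the posterior and then under $P_\theta$, yields
$$
E_\theta E(F\mid D)
\leq E_\theta\log\frac{E_\Pi(e^FL)}{E_\Pi L}
\leq\log Ee^{\lambda G_S}+K_1(\theta).
$$
Since $h-Z=\Theta-D$ and
$E\{\norm{P(\Theta-D)}^2\mid D\}\geq\|P(\hth-D)\|^2$, the left side is at
least $(A-\nu)/2+B^2/2+\lambda\Gamma$. The terms of $E(F\mid D)$ are
integrable by Appendices~\ref{app:prelim} and~\ref{app:identity}.
\end{proof}

The condition on the global denominator is that, for some $\lambda>0$ and
$\alpha<\infty$,
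\begin{equation}
\log E\exp\{\lambda g_0(Y_0)\}\leq\lambda\alpha.
\label{eq:global}
\end{equation}
It holds for every $\lambda$ when $g_0\leq\alpha$, as in
Example~\ref{ex:beta}.

\begin{theorem}[Consistency on the support]
\label{thm:single}
For a ratio prior on $\R^N$ or $\ell^2$ satisfying \eqref{eq:global}, and
every $\theta$ in that space,
\begin{equation}
R_\sigma(\theta)\leq\sigma\norm{\theta}\sqrt{2K_\sigma(\theta)}
+\sigma^2\{\alpha+K_\sigma(\theta)/\lambda\}.
\label{eq:single}
\end{equation}
If $g_0\leq\alpha$, the term $K_\sigma(\theta)/\lambda$ may be omitted.
Consequently, $R_\sigma(\theta)\to0$ as $\sigma\to0$ at every $\theta$ in
the support of the prior.
\end{theorem}

\begin{proof}
Replacing $X$ and $\theta$ by $X/\sigma$ and $\theta/\sigma$, we may take
$\sigma=1$. By Appendix~\ref{app:prelim} we may take $N<\infty$. With
$S=\emptyset$, Theorem~\ref{thm:identity} gives
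$R_1(\theta)\leq\norm{\theta}B+\Gamma$. Lemma~\ref{lem:information} with
$\lambda=0$ gives $B^2\leq2K_1(\theta)$, and with the $\lambda$ of
\eqref{eq:global} it gives $\Gamma\leq\alpha+K_1(\theta)/\lambda$. If
$g_0\leq\alpha$, then $\Gamma\leq\alpha$ directly. The last assertion
follows from \eqref{eq:ball}.
\end{proof}

This is a consistency theorem of Schwartz's type with no testing
condition. For instance, if the prior of Proposition~\ref{prop:diverge} is
divided by a standard Cauchy variable, its risk at $0$ becomes at most
$\sigma^2$ at every noise level.

\begin{remark}[Regression]
Theorem~\ref{thm:single} does not refer to a basis. Suppose that
$D_i=f(x_i)+\sigma\varepsilon_i$ at arbitrary fixed points
$x_1,\ldots,x_N$, and that the prior on $f$ is an arbitrary random
function times an independent half-Cauchy scale. Apply the theorem to the
vector of values of $f$. With $\norm{f}_N^2=N^{-1}\sum_if(x_i)^2$, and $K$
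the redundancy of that vector,
$$
E\|\widehat f-f\|_N^2\leq\sigma\norm{f}_N\sqrt{2K/N}+\sigma^2/N.
$$
The random function may be, for example, a neural network of any size.
\end{remark}

If $\Pi(\norm{\Theta-\theta}\leq\delta)\geq e^{-\delta^2/\sigma^2}$ and
$\sigma\leq\delta\leq1$, then \eqref{eq:single} bounds the risk by a
multiple of $\delta$, while the usual theory aims at $\delta^2$. With only
one denominator this loss is real.

\begin{proposition}[The square root is sharp]
\label{prop:sharp}
There is a constant $C$ with the following property. Let $\sigma=1$ and
$r=\sqrt{2\log N}\geq C$, and let $e_0,\ldots,e_N$ be the standard basis
of $\R^{N+1}$. Let $X=r(e_0+e_J)$, with $J$ uniform on $\{1,\ldots,N\}$,
and let $Y_0$ be standard Cauchy. For every $u\in[C\sqrt{\log r},r]$ there
is a point $\theta=ae_0$, $r\leq a\leq2r$, at which
$$
K_1(\theta)\leq u^2,
\qquad
R_1(\theta)\geq\frac{ru}{128}-1.
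$$
\end{proposition}

In this example the coordinate $e_0$ fixes the value of the denominator,
which is then unable to shrink the spurious component $e_J$. The proof is
in Appendix~\ref{app:sharp}.

\section{Global and Local Denominators}
\label{sec:main}

Local denominators remove the obstruction in
Proposition~\ref{prop:sharp}. They allow the large coordinates to keep
their size while the global denominator shrinks all the others. We assume
that, for the $\lambda$ in \eqref{eq:global} and some $\beta\geq0$,
\begin{equation}
\log E\exp\{-\lambda g_j(Y_j)\}\leq\lambda\beta,
\qquad j\geq1.
\label{eq:local}
\end{equation}
For denominators as in Example~\ref{ex:beta}, conditions
\eqref{eq:global} and \eqref{eq:local} hold for every $\lambda$. Then
$\alpha$ is the origin index of the global denominator, and $\beta$ is the
tail index of the local ones.

The size of the signal is measured by the \emph{ideal dimension}
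$$
I_\sigma(\theta)=\sum_j\min\left\{\frac{\norm{\theta_j}^2}{4\sigma^2},\,p_j\right\}.
$$
For scalar blocks, $\sigma^2I_\sigma(\theta)$ is within a factor of four
of the ideal risk $\sum_i\min(\theta_i^2,\sigma^2)$ of \citet{DJ1994}. It
does not depend on the prior.

\begin{theorem}[Risk and redundancy]
\label{thm:main}
Let $\Pi$ be a global--local ratio prior on $\R^N$ or $\ell^2$ that
satisfies \eqref{eq:global} and \eqref{eq:local} with $0<\lambda\leq1/2$.
For every $\theta$ in that space and every $\sigma>0$, with
$K=K_\sigma(\theta)$ and $I=I_\sigma(\theta)$,
\begin{equation}
\frac{R_\sigma(\theta)}{\sigma^2}\leq
\frac{K}{\lambda}+2\sqrt{2KI}
+\left(3+\beta+\frac{1}{2\lambda}\right)I+\alpha.
\label{eq:main}
\end{equation}
If the blocks are scalar and the local denominators are symmetric, then
$I\leq2K$, and hence
\begin{equation}
R_\sigma(\theta)\leq\sigma^2
\left\{\left(10+2\beta+\frac2\lambda\right)K_\sigma(\theta)+\alpha\right\}.
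\label{eq:main_symmetric}
\end{equation}
\end{theorem}

\begin{proof}
As before, take $\sigma=1$ and $N<\infty$. Let
$S=\{j:\norm{\theta_j}^2>4p_j\}$. In the notation of
Lemma~\ref{lem:information},
$$
|S|\leq\nu,\qquad \nu+\norm{Q\theta}^2/4=I.
$$
That lemma with $\lambda=0$ gives $A\leq\nu+2K$. Since
$P(\hth-\theta)=P(\hth-D)+P(D-\theta)$, the triangle inequality in $L^2$
gives
$$
E_\theta\|P(\hth-\theta)\|^2
\leq A+\nu+2\sqrt{\nu A}
\leq A+3\nu+2\sqrt{2K\nu}.
$$
By Theorem~\ref{thm:identity},
$$
E_\theta\|Q(\hth-\theta)\|^2
\leq\norm{Q\theta}B+\Gamma
\leq\norm{Q\theta}^2/4+B^2+\Gamma.
$$
The denominators are independent under the prior, so
$\log Ee^{\lambda G_S}\leq\lambda(\alpha+\beta\nu)$. Because
$2\lambda\leq1$, Lemma~\ref{lem:information} now gives
$$
A+B^2+\Gamma\leq\frac{A+B^2+2\lambda\Gamma}{2\lambda}
\leq\frac{\nu+2K}{2\lambda}+\alpha+\beta\nu.
$$
Adding the two parts of the risk proves \eqref{eq:main}.

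For the second assertion, note that the marginal density $m$ is invariant
under changes of sign of the coordinates. Hence $K$ takes the same value
at the $2^N$ vectors $(\pm\theta_1,\ldots,\pm\theta_N)$. Let $f_\omega$ be
the corresponding sampling densities, and let
$\psi=2^{-N}\sum_\omega\sqrt{f_\omega}$. Jensen's inequality gives
$\int\sqrt{f_\omega m}\geq e^{-K/2}$ for each $\omega$. Averaging over
$\omega$ and applying the Cauchy--Schwarz inequality,
$$
e^{-K}\leq\left(\int\psi\sqrt m\right)^2\leq\int\psi^2
=\prod_{i=1}^N\frac{1+e^{-\theta_i^2/2}}{2}.
$$
The function $v\mapsto\log\{2/(1+e^{-v/2})\}$ is increasing and concave,
vanishes at $0$, and exceeds $1/2$ at $v=4$. It is therefore at least
$\frac12\min(v/4,1)$, and $K\geq I/2$. This inequality passes to infinite
dimension by letting $N\to\infty$, since discarding observations does not
increase $K$. Substituting it in \eqref{eq:main} gives
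\eqref{eq:main_symmetric}.
\end{proof}

When $\lambda=1/2$ is allowed and $\alpha,\beta$ are fixed,
\eqref{eq:main} gives
\begin{equation}
R_\sigma(\theta)\leq\{2+o(1)\}\,\sigma^2K_\sigma(\theta)
\qquad\text{whenever }K\to\infty\text{ and }I/K\to0.
\label{eq:two}
\end{equation}
This is the situation for sparse signals whose locations are much harder
to describe than their sizes. By \eqref{eq:variational}, the risk is then
at most
$$
\{1+o(1)\}\inf_\rho\left\{\int\norm{t-\theta}^2\rho(dt)
+2\sigma^2\KL(\rho\,\|\,\Pi)\right\}.
$$
The bound of \citet{DT2008} for tempered weights, which holds for all
priors, has $4\sigma^2$ in place of $2\sigma^2$.
Example~\ref{ex:supports} below shows that the constant in \eqref{eq:two}
is optimal.

\begin{remark}[Model averaging]
\label{rem:averaging}
The class of priors in Theorem~\ref{thm:main} is closed under mixing the
numerator. Suppose that the law of $X$ gives weight $w$ to a component
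that, used alone, has redundancy $K'$. Then $K\leq K'+\log(1/w)$. The
remaining components may be arbitrary, and they change the bound only
through $\log(1/w)$.
\end{remark}

\begin{remark}[The posterior distribution]
\label{rem:spread}
The theorem cannot be extended from the posterior mean to the posterior
distribution. Let $\sigma=1$, $\theta=0$ and $\Theta_i=N^{-1/4}Z_i/Y_0$,
$i\leq N$, with independent standard normal $Z_i$ and standard Cauchy
$Y_0$. This is a global--local ratio prior with $Y_i=1/Z_i$. Conditioning
on $|Y_0|\geq1$ and using $\KL\{N(0,1)\,\|\,N(0,1+v)\}\leq v^2/4$ gives
$K\leq\log2+1/4$. Hence the marginal likelihood ratio $dM/dP_0$ is bounded
away from zero in probability. The set $\{\norm{\Theta}^2\leq N^{1/4}\}$
has prior probability tending to zero, so by Markov's inequality its
posterior probability tends to zero as well. The posterior mean
nevertheless has risk at most one.
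\end{remark}

\section{Representative Priors}
\label{sec:examples}

Table~\ref{tab:denominators} lists the constants for common denominators.
The index function is unchanged by rescaling, so any fixed scale can be
absorbed into the numerator.

\begin{table}[htbp]
\centering
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}llll@{}}
\toprule
Denominator & $g(Y)$ & $\alpha$ in \eqref{eq:global} & $\beta$ in \eqref{eq:local}\\
\midrule
Cauchy or half-Cauchy & $2\kappa_Y-1$ & $1$ & $1$\\
$\kappa_Y\sim{\rm Beta}(a,b)$ & $2(a+b)\kappa_Y-2a$ & $2b$ & $2a$\\
$1/Y$ standard normal & $1-Y^{-2}$ & $1$ & $c_\lambda$\\
$1/Y$ standard Laplace & $1-|Y|^{-1}$ & $1$ & $1/2$\\
$Y^2\sim{\rm Ga}(a,1)$ & $2Y^2-2a$ & $2ac_\lambda$ & $2a$\\
$\log Y\sim N(0,v)$ & $v^{-1}\log Y$ & $\lambda/(2v)$ & $\lambda/(2v)$\\
\bottomrule
\end{tabular}
\caption{Regular denominators and valid constants for $0<\lambda\leq1/2$.
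Entries involving $c_\lambda=-1-\log(1-2\lambda)/(2\lambda)$ require
$\lambda<1/2$.}
\label{tab:denominators}
\end{table}

\begin{corollary}[Cauchy and normal local factors]
\label{cor:cauchy}
Let the blocks be scalar, and let $Y_0$ be Cauchy or half-Cauchy. The
following hold for every numerator, every $\theta$ and every $\sigma>0$.
\begin{enumerate}
\item[(i)] If the local denominators are standard Cauchy, then
$R_\sigma(\theta)\leq\sigma^2\{16K_\sigma(\theta)+1\}$. In particular, if
$\Pi(\norm{\Theta-\theta}\leq\delta)\geq e^{-\delta^2/\sigma^2}$, then
$R_\sigma(\theta)\leq24\delta^2+\sigma^2$.
\item[(ii)] If, given $(X,Y_0)$, the $\Theta_i$ are independent
$N(0,X_i^2/Y_0^2)$, then
$R_\sigma(\theta)\leq\sigma^2\{19K_\sigma(\theta)+1\}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply \eqref{eq:main_symmetric}. For (i), take $\lambda=1/2$ and
$\alpha=\beta=1$, and then use \eqref{eq:ball}. For (ii), the local
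denominators are reciprocals of standard normal variables. Take
$\lambda=1/4$, $\alpha=1$ and $\beta=1/2$, noting that
$c_{1/4}=2\log2-1<1/2$.
\end{proof}

Part (i) includes the horseshoe and the Cauchy/Cauchy prior with a
half-Cauchy global scale. Part (ii) includes all centered normal scale
mixtures with such a global scale. Their local scales may vanish with
positive probability, and they may be linked through groups, trees or
random fields.

\begin{example}[Arbitrary distributions on supports]
\label{ex:supports}
Let $\sigma=1$, let the blocks be scalar, and let all denominators be
standard Cauchy. Let $X$ be the indicator vector of a random finite set
with an arbitrary law $w$. Suppose that $\theta$ vanishes outside a finite
set $S$, and put
$$
T=1+\sum_{i\in S}\log(2+|\theta_i|).
$$
Consider the event that the random set is $S$, that $1\leq|Y_0|\leq2$, and
that $|\Theta_i-\theta_i|\leq1$ for all $i\in S$. Its prior probability is
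at least $w(S)e^{-CT}$ for an absolute constant $C$. By \eqref{eq:ball},
after enlarging $C$, we have $K\leq\log\{1/w(S)\}+CT$. Since $I\leq|S|$,
\eqref{eq:main} gives, for every $\eta>0$,
$$
R_1(\theta)\leq(2+\eta)\log\frac{1}{w(S)}+C_\eta T.
$$
The law $w$ is not required to penalize large supports.

Now let $w$ be uniform on the singletons of $\{1,\ldots,N\}$, and consider
the vectors with one nonzero coordinate of size at most $\sqrt{2\log N}$.
For these vectors $I\leq1$ and $K\leq\log N+O(\log\log N)$. The minimax
risk over them is asymptotic to $2\log N$
\citep[Chapter~8]{Johnstone2019}. Hence the constant $2$ in
\eqref{eq:two} cannot be lowered.
\end{example}

\section{Illustration: Wavelet Estimation over Besov Balls}
\label{sec:wavelets}

Index the coordinates by levels $j\geq0$ and positions $1\leq k\leq2^j$,
and let
\begin{equation}
\Theta_{jk}=\frac{X_{jk}}{Y_0Y_{jk}},
\qquad
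X_{jk}=\frac{4^{-j}V_{jk}}{U_j}.
\label{eq:wavelet_prior}
\end{equation}
All variables on the right of the second equation and all denominators are
independent. The variables $Y_0$, $Y_{jk}$ and $U_j$ are standard Cauchy,
and the $V_{jk}$ are either all standard Cauchy or all standard normal.
Given $\tau_j=4^{-j}/|Y_0U_j|$, the coefficients at level $j$ have
independent Cauchy/Cauchy or horseshoe priors with scale $\tau_j$. This is
a fully Bayesian counterpart of the levelwise rules in \citet{KDV2026}.
The prior does not depend on $\sigma$.

For $0<r\leq\infty$, let $\mathcal B(s,r,L)$ be the Besov ball of
sequences whose level-$j$ coefficients have $\ell^r$ norm at most
$L2^{-j(s+1/2-1/r)}$ for every $j$.

\begin{theorem}[Exact adaptive rate]
\label{thm:besov}
Under \eqref{eq:wavelet_prior}, for every $0<r\leq\infty$,
$s>(1/r-1/2)_+$ and $L>0$, there is a constant $C$ such that
$$
\sup_{\theta\in\mathcal B(s,r,L)}R_\sigma(\theta)\leq C\sigma^{4s/(2s+1)},
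\qquad0<\sigma\leq1.
$$
Suppose instead that the numerator has the law in
\eqref{eq:wavelet_prior} with probability $w>0$, and otherwise has any law
for which $\Theta\in\ell^2$ almost surely. Then the same bound holds after
adding $16\sigma^2\log(1/w)$.
\end{theorem}

This is the minimax rate \citep{DJ1998}. It is known to be attained by
empirical Bayes thresholding \citep{JS2005} and by priors that select
coefficients \citep{GVZ2020}. For heavy-tailed series priors with
deterministic scales, \citet{ACE2025} obtain it up to logarithmic factors,
for the whole posterior and for a wider range of losses. Here the proof,
in Appendix~\ref{app:besov}, only bounds the redundancy and never examines
the posterior.

\section{Discussion and Conclusions}
\label{sec:discussion}

The denominators of a ratio prior do more than shape its density. A global
denominator makes the posterior mean consistent throughout the support.
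Together with local denominators, it makes the risk obey the prior mass
bound. The numerator is then free to express any structure, and it is
judged only by the mass that it places near the truth.

The main bound also has a Tauberian form. In any finite dimension,
Corollary~\ref{cor:cauchy}(i) and Lemma~\ref{lem:cesaro} give, with
$n=\sigma^{-2}$,
$$
R_\sigma(\theta)\leq\frac8n\int_0^nR_{\gamma^{-1/2}}(\theta)\,d\gamma+\sigma^2.
$$
Up to an additive $\sigma^2$, the risk never exceeds eight times its own
average over lower precisions. Spikes in the risk, such as those in
Proposition~\ref{prop:diverge}, are impossible.

The results have definite limits. They use Gaussian noise with known
variance. Theorem~\ref{thm:main} requires the local denominators to act on
coordinates in which the noise is white, so for a general regression
design only Theorem~\ref{thm:single} applies. The global scale must have a
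prior, and we have proved nothing about its marginal maximum likelihood
estimate. Finally, Proposition~\ref{prop:sharp} shows that the local
denominators cannot be omitted from Theorem~\ref{thm:main}. We do not know
whether the global denominator can be omitted when the local ones are
Cauchy.

\section*{Appendix}

\renewcommand{\thesubsection}{A.\arabic{subsection}}
\setcounter{subsection}{0}

\subsection{Posterior moments and reduction to finite dimension}
\label{app:prelim}

Let $N<\infty$ and $\sigma=1$, and let $m$ be the marginal density. Choose
$c$ with $\Pi(\norm{\Theta}\leq c)\geq1/2$. Then
$$
1\leq E\{e^{\norm{\Theta-d}^2/2}\mid D=d\}
=\frac{(2\pi)^{-N/2}}{m(d)}\leq2e^{(\norm{d}+c)^2/2}.
$$
By Jensen's inequality,
\begin{equation}
E(\norm{\Theta}^2\mid D=d)+|\log m(d)|\leq C(1+\norm{d}^2).
\label{eq:growth}
\end{equation}
The same bound holds for general $\sigma$, uniformly on compact subsets of
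$(0,\infty)$. It justifies our uses of Stein's lemma and of
differentiation under $E_\theta$.

Now let $\Pi$ be a prior on $\ell^2$. The variable
$\Theta_i\mathbf 1(|D_i|\leq c)$ is integrable under the joint law of
$(\Theta,D)$ for every $c$. Thus $\hth_i$ is well defined, and martingale
convergence gives
$$
E(\Theta_i\mid D_1,\ldots,D_N)\longrightarrow\hth_i
\qquad M\text{-almost surely}.
$$
The laws $P_t$, $t\in\ell^2$, are mutually absolutely continuous, so the
convergence also holds $P_\theta$-almost surely.

Let $N\to\infty$ through the ends of blocks. The first $N$ coordinates
have a prior of the same form as $\Pi$, with the same denominators. By
Fatou's lemma, $R_\sigma(\theta)$ is at most the lower limit of the risks
in these truncated problems. Truncation does not increase
$K_\sigma(\theta)$, $I_\sigma(\theta)$ or $\norm{\theta}$. The right sides
of \eqref{eq:single} and \eqref{eq:main} are nondecreasing in these
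quantities, so it suffices to prove those bounds for finite $N$.

\subsection{Proof of Lemma~\ref{lem:cesaro}}
\label{app:cesaro}

\begin{proof}
Put $h=\Theta-\theta$ and $D=\theta+\gamma^{-1/2}Z$. The redundancy at
precision $\gamma$ is
$$
k(\gamma)=-E_\theta\log E_\Pi
\exp\left(\sqrt\gamma\ip{h}{Z}-\gamma\norm{h}^2/2\right).
$$
Therefore
$$
2k'(\gamma)=E_\theta E(\norm{h}^2\mid D)
-\gamma^{-1/2}E_\theta\langle\hth-\theta,Z\rangle.
$$
By Stein's lemma, the subtracted term equals
$E_\theta\operatorname{tr}\operatorname{Cov}(h\mid D)$. Hence
$2k'(\gamma)=E_\theta\|\hth-\theta\|^2$. Letting $\gamma\to0$ and then
$\delta\to\infty$ in \eqref{eq:ball} shows that $k(0+)=0$, and integration
completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:diverge}}
\label{app:diverge}

\begin{proof}
For $k\geq1$ put
$$
n_k=2^{6^k},\qquad r_k=n_k^{1/2},\qquad\sigma_k=1/r_k,\qquad
m_k=n_k^{2/3},\qquad\eta_k=e^{-r_k^2/2}.
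$$
Choose disjoint sets $B_k\subset\{2,3,\ldots\}$ with
$|B_k|=\lceil m_k/\eta_k\rceil$. Under $\Pi_k$, let $\Theta_1=\sigma_k$,
let the $\Theta_i$, $i\in B_k$, be independent Bernoulli$(\eta_k)$
variables, and let all other coordinates vanish. Set $\Pi=\sum_kw_k\Pi_k$
with $w_k\propto e^{-m_k}$. The points $(\sigma_k,0,0,\ldots)$ are atoms
of $\Pi$, so $0$ lies in its support.

Take $\theta=0$ and $\sigma=\sigma_k$, and write $Z=D/\sigma_k$. Let
$\Lambda_l$ be the likelihood ratio of the marginal under $\Pi_l$ with
respect to $P_0$; it has mean one. Each bound below holds with probability
tending to one as $k\to\infty$.

\emph{Step 1: the $k$th component.} Keeping only the configuration that
vanishes on $B_k$,
$$
w_k\Lambda_k\geq w_ke^{Z_1-1/2}(1-\eta_k)^{|B_k|}\geq e^{-4m_k},
$$
because $(1-\eta_k)^{|B_k|}\geq e^{-2(m_k+1)}$.

\emph{Step 2: the other components.} The sum $\sum_{l>k}w_l\Lambda_l$ has
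mean $O(e^{-m_{k+1}})$, and $m_{k+1}=m_k^6$. By Markov's inequality it is
at most $e^{-5m_k}$. For $l<k$, write
$$
\Lambda_l=e^{u_lZ_1-u_l^2/2}\Lambda_l',
\qquad u_l=\sigma_l/\sigma_k\geq n_k^{5/12},
$$
where $\Lambda_l'$ has mean one. We have $|Z_1|\leq n_k^{5/12}/4$ and
$\sum_{l<k}w_l\Lambda_l'\leq e^{m_k}$. Therefore
$$
\sum_{l<k}w_l\Lambda_l\leq\exp(m_k-n_k^{5/6}/4)\leq e^{-5m_k}.
$$
The posterior probability of the $k$th component is thus at least $1/2$.

\emph{Step 3: the posterior mean.} Within that component, the posterior
probability that $\Theta_i=1$, for $i\in B_k$, is
$$
\frac{e^{r_k(Z_i-r_k)}}{1-\eta_k+e^{r_k(Z_i-r_k)}},
$$
which is at least $1/2$ when $Z_i\geq r_k$. Hence $\hth_i\geq1/4$ for all
such $i$. Since $P(Z_i\geq r_k)\geq\eta_k/(6r_k)$, the number of these
coordinates is binomial with mean at least $n_k^{1/6}/6$. It tends to
infinity in probability, and so does $\|\hth\|$.
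\end{proof}

\subsection{Proof of Theorem~\ref{thm:identity}}
\label{app:identity}

\begin{proof}
By rescaling, take $\sigma=1$. The sign of a regular denominator is
independent of its modulus, so we may absorb all signs into $X$ and assume
that the denominators are positive.

\emph{Step 1: integration by parts.} For a regular denominator $Y>0$, the
density $\chi(t)=e^tq(e^t)$ of $\log Y$ satisfies
$\chi'(t)=-g(e^t)\chi(t)$. Both $\chi$ and $\chi'$ are integrable, so
$\chi$ vanishes at $\pm\infty$. If $H$ is continuously differentiable, and
$H(y)$ and $yH'(y)$ are bounded, it follows that
\begin{equation}
E\{YH'(Y)\}=E\{g(Y)H(Y)\}.
\label{eq:parts}
\end{equation}
Fix $d$, let $\phi$ be the $N(0,I_N)$ density, and regard
$H=\phi(d-\Theta)$ as a function of one denominator at a time. Then
$$
Y_0\frac{\partial H}{\partial Y_0}=\ip{\Theta}{\Theta-d}H,
\qquad
Y_j\frac{\partial H}{\partial Y_j}=\ip{\Theta_j}{\Theta_j-d_j}H.
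$$
These expressions are bounded uniformly in $\Theta$. Apply
\eqref{eq:parts} conditionally on the remaining variables, integrate them
out, and divide by $m(d)$. Subtracting the identities for $j\in S$ from
the identity for $Y_0$ gives
\begin{equation}
E(\norm{Q\Theta}^2\mid D)=\langle Q\hth,D\rangle+E(G_S\mid D).
\label{eq:posterior_identity}
\end{equation}
By \eqref{eq:growth}, every term is integrable under $P_\theta$.

\emph{Step 2: Stein's lemma.} Since
$\partial\hth_i/\partial d_i=\operatorname{Var}(\Theta_i\mid D=d)$,
$$
E_\theta\langle Q\hth,D-\theta\rangle
=E_\theta E(\norm{Q\Theta}^2\mid D)-E_\theta\|Q\hth\|^2.
$$
Substituting \eqref{eq:posterior_identity} and cancelling
$E_\theta\langle Q\hth,D\rangle$ leaves
$$
E_\theta\|Q\hth\|^2=\langle Q\theta,E_\theta\hth\rangle+E_\theta E(G_S\mid D).
$$
Adding $\norm{Q\theta}^2-2\langle Q\theta,E_\theta\hth\rangle$ to both
sides proves \eqref{eq:identity}.

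\emph{Step 3: the gradient.} Up to a constant, $K_1(\theta)$ equals
$-E\log m(\theta+Z)$ with $Z\sim N(0,I_N)$. Since
$\nabla\log m(d)=\hth(d)-d$, we obtain
$\nabla K_1(\theta)=\theta-E_\theta\hth$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}
\label{app:sharp}

\begin{proof}
Write $k(a)=K_1(ae_0)$ and $v=r/Y_0$, so that $\Theta=v(e_0+e_J)$. Let
$Z_0,\ldots,Z_N$ be the noise variables. The constants $c$, $C_0$ and
$C_1$ below are absolute.

\emph{Step 1: an upper bound.} Given $v$, the marginal likelihood ratio
with respect to $P_{ae_0}$ is at least
$$
\exp\{(v-a)Z_0-(v-a)^2/2\}\cdot\frac1N
\exp\left(v\max_{1\leq j\leq N}Z_j-v^2/2\right).
$$
We use $\log N=r^2/2$ and the standard estimate
$E\max_jZ_j\geq r-C_0(\log r)/r$. For $v\in[r,r+1]$, the expected negative
logarithm of the display is at most
$$
(v-a)^2/2+(v-r)^2/2+2C_0\log r.
$$
The event $v\in[r,r+1]$ has prior probability at least $c/r$. Restricting
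the prior to it and applying Jensen's inequality gives
\begin{equation}
k(a)\leq(a-r)^2/2+C_1\log r,
\qquad a\geq r.
\label{eq:k_upper}
\end{equation}

\emph{Step 2: a lower bound.} Let
$$
\mathcal E=\left\{D_0\geq r+3u/4,\
\max_{1\leq j\leq N}D_j\leq r+u/4\right\}.
$$
At $\theta=(r+u)e_0$, its complement has probability at most
$e^{-u^2/32}+e^{-ru/4}$, which is at most $1/2$ when $C$ is large. At any
prior point $v(e_0+e_j)$, the event $\mathcal E$ has probability at most
$e^{-u^2/32}$: use $D_0$ if $v\leq r+u/2$, and $D_j$ otherwise. Thus
$M(\mathcal E)\leq e^{-u^2/32}$. The data processing inequality gives
$$
k(r+u)\geq P_\theta(\mathcal E)\log\{1/M(\mathcal E)\}-\log2
\geq u^2/64-\log2.
$$

\emph{Step 3: the risk.} If $C$ is large, the two bounds imply
$k(r+u)-k(r)\geq u^2/128$. By the mean value theorem, $k'(a)\geq u/128$
for some $a\in(r,r+u)$. At this point $k(a)\leq u^2$, by
\eqref{eq:k_upper}. Since $g_0\geq-1$, Theorem~\ref{thm:identity} gives
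$R_1(ae_0)\geq ak'(a)-1\geq ru/128-1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:besov}}
\label{app:besov}

\begin{proof}
By H\"older's inequality, $\mathcal B(s,r,L)\subset\mathcal B(s,2,L)$ for
$r>2$, so assume $r\leq2$. Constants may depend on $(s,r,L)$. Define
$j_0\geq0$ by
$$
2^{j_0}\leq\sigma^{-2/(2s+1)}<2^{j_0+1}.
$$
By Corollary~\ref{cor:cauchy}(i) and Remark~\ref{rem:averaging}, it
suffices to prove that $K_\sigma(\theta)\leq C2^{j_0}$ under
\eqref{eq:wavelet_prior}. With $u_{jk}=\theta_{jk}/\sigma$, the Besov
constraint gives
\begin{equation}
\sum_k|u_{jk}|^r\leq C\,2^j\,2^{(j_0-j)r(s+1/2)}.
\label{eq:besov_u}
\end{equation}

\emph{Step 1: one coordinate.} The variable $\xi=V_{jk}/Y_{jk}$ is
symmetric, has density at least $c/(1+x^2)$, and satisfies
$E|\xi|^{3/4}<\infty$. Let $\Delta(u,t)$ be the redundancy at $u\in\R$,
with unit noise, of the prior $t\xi$. For $0<t\leq1$,
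\begin{align}
\Delta(u,t)&\leq C+\log(1/t)+2\log(1+|u|),
\label{eq:one_large}\\
\Delta(u,t)&\leq u^2/2+Ct^{3/4}.
\label{eq:one_small}
\end{align}
The first bound is \eqref{eq:ball} with $\delta=1$. The second is
\eqref{eq:variational} with $\rho$ the prior conditioned on
$|t\xi|\leq1$. Indeed, $\rho$ has mean zero, while its second moment and
$-\log P(|t\xi|\leq1)$ are both $O(t^{3/4})$.

\emph{Step 2: the finest levels.} Condition on a value of $Y_0$ with
$1\leq|Y_0|\leq2$, and let the subscript $>J$ denote the levels above $J$.
Then
$$
E\norm{\Theta_{>J}}^{3/4}\leq\sum_{j>J}\sum_kE|\Theta_{jk}|^{3/4}
\leq C2^{-J/2}.
$$
This also shows that $\Theta\in\ell^2$ almost surely. Because $r\leq2$, we
have $\norm{\theta_{>J}}\leq C2^{-J(s+1/2-1/r)}$, and the exponent
$s+1/2-1/r$ is positive. We may therefore choose $J\geq j_0$ with
$J\leq C\log(2/\sigma)$ such that $\norm{\theta_{>J}}\leq\sigma$ and
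$P(\norm{\Theta_{>J}}\leq\sigma\mid Y_0)\geq1/2$. By \eqref{eq:ball}, the
levels above $J$ have conditional redundancy at most $2+\log2$.

\emph{Step 3: the level scales.} Put $t_j=\tau_j/\sigma$ and
$\rho_j=4^{-(j-j_0)_+}$. Let $\mathcal E$ be the event that
$1\leq|Y_0|\leq2$ and $\rho_j/2\leq t_j\leq\rho_j$ for all $j\leq J$.
Given $Y_0$, the $j$th restriction confines $|U_j|$ to an interval
$[v,2v]$ with $|\log v|\leq C\log(2/\sigma)$. Such an interval has
probability at least $c\min(v,1/v)$. Hence
$-\log P(\mathcal E)\leq C\log^2(2/\sigma)$.

The marginal law dominates $P(\mathcal E)$ times the marginal law given
$\mathcal E$, and the divergence is convex in its second argument. Given
$Y_0,U_0,\ldots,U_J$, the coefficients of levels $j\leq J$ are independent
of each other and of the finer levels. Consequently,
$$
K_\sigma(\theta)\leq C\log^2(2/\sigma)
+\sum_{j\leq J}\ \sup_{\rho_j/2\leq t\leq\rho_j}\ \sum_k\Delta(u_{jk},t).
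$$

\emph{Step 4: summation.} For $j\leq j_0$, use \eqref{eq:one_large}, the
inequality $\log(1+|u|)\leq C\{1+\log(1+|u|^r)\}$, concavity of the
logarithm, and \eqref{eq:besov_u}. The $j$th term is then at most
$C2^j(1+j_0-j)$, and these terms sum to at most $C2^{j_0}$.

For $j=j_0+l$ with $l\geq1$, use \eqref{eq:one_small} when $|u|\leq1$ and
\eqref{eq:one_large} otherwise. In both cases
$\Delta(u,t)\leq Cl|u|^r+C2^{-3l/2}$. By \eqref{eq:besov_u}, the $j$th
term is at most
$$
C2^{j_0}\left\{l\,2^{-l\{r(s+1/2)-1\}}+2^{-l/2}\right\}.
$$
Since $r(s+1/2)>1$, these terms also sum to at most $C2^{j_0}$. Finally,
$\log^2(2/\sigma)\leq C2^{j_0}$.
\end{proof}

\end{document}
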